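# INTEGRAL TESTS FOR THE NUMBER OF FAILURES IN BANDIT PROBLEMS WITH INFINITELY MANY ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit problem with infinitely many Bernoulli arms and no fixed horizon is studied. A strategy *keeps* a curve $\phi$ if, with probability one, its number of failures in $n$ trials is at most $\phi(n)$ for all large $n$. We consider concave, unbounded, sublinear curves and every prior that has 1 in its support but not as an atom. An integral test gives the infimum of the constants $c$ for which $c\phi$ can be kept, and a strategy that does not use the prior keeps $(1+\varepsilon)\phi$ whenever any strategy keeps $\phi$. For $beta(a,b)$ priors and nondecreasing $\phi(n)/n^{b/(b+1)}$, we obtain an exact test of Kolmogorov–Erdős type. We also let the $k$-failure strategy recall old arms, and show that for $beta(a,b)$ priors the choice $k=b$ attains the optimal constant for all the curves at once.

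*Key words and phrases:* Bandit problems, infinitely many arms, integral test, upper and lower classes, sample minima, $k$-failure strategy, allowance strategy.

## 1. Introduction

An experimenter faces infinitely many Bernoulli arms whose success probabilities are drawn independently from a prior distribution. At each trial one arm, new or already used, is pulled. Let $S_n$ be the number of failures in the first $n$ trials. An experiment with no fixed end produces a single path $S_1,S_2,\ldots$, and it is natural to ask what can be guaranteed about that path.

The long run failure proportion was proposed as a criterion by Robbins (1952). Herschkorn *et al.* (1995) showed that with infinitely many arms its best value can be reached without recall. Work on rates has concentrated on the expectation of $S_n$. Berry *et al.* (1997) found the order $\sqrt n$ for the uniform prior. Lin and Shiau (2000) compared four strategies under $beta(a,b)$ priors, and found that $k=1$ is the best $k$-failure strategy for $b\le1$, while every $k$ gives a positive limiting failure rate for $b>1$. The optimal constant for a known horizon is due to Bonald and Proutière (2013), and Chan and Hu (2018) extended it to more general rewards. These rates require a prior with a power tail. With finitely many arms the question about paths has no optimal answer, since the pseudo-regret can be made to grow almost surely as slowly as one likes (Cowan and Katehakis (2015)).

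We show that with infinitely many arms there is a sharp boundary, and we locate it. Let the prior have 1 in its support but not as an atom, and let $\phi$ be concave, unbounded and $o(n)$. With no further regularity, the infimum over all strategies of the almost sure bound on $\limsup S_n/\phi(n)$ is a constant $c^*(\phi)$ given by an integral test (Theorems 1 and 2). For beta priors, under the monotonicity condition customary in such tests, we decide whether $\phi$ itself can be kept (Theorems 5 and 6). For example, write $\ln_j$ for the $j$-fold logarithm. Under the uniform prior some strategy satisfies

$$S_n\le 2\sqrt{n(\ln_2n+2\ln_3n+c\ln_4n)}\quad\text{for all large }n$$

almost surely if $c>1$. If $c\le1$, every strategy almost surely violates this bound infinitely often. In addition, a $k$-failure strategy with recall comes within a factor 2 of $c^*(\phi)$ for all these priors when $k=1$. For $beta(a,b)$ priors it attains $c^*(\phi)$ for every $\phi$ when $k=b$ (Theorems 3 and 4).

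The closest probabilistic results are the tests for sample extremes of Robbins and Siegmund (1972) and Klass (1985), which concern an observed, uncontrolled sequence. Here the arm parameters are hidden, and the failures caused by all earlier best arms accumulate. Section 2 contains the strategies, the theorems and their proofs. Section 3 evaluates the constants for several priors.

## 2. Main results

Let $X_i$ be the *failure* probability of arm $i$, let $G$ be its distribution function, and put $m_K=\min_{i\le K}X_i$. We assume throughout that

$$G(0)=0,\qquad G(x)>0\quad\text{for all }x>0. \tag{2.1}$$

The other cases are trivial for our question. If $G(0)>0$, the 1-failure strategy fails only finitely often. If $G(x)=0$ for some $x>0$, then $S_n$ grows linearly under every strategy. For a $beta(a,b)$ prior on the success probability,

$$G(x)=\alpha x^b(1+O(x)),\qquad \alpha=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b+1)}.$$

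Each arm carries an infinite sequence of outcomes. Let $Y_i(t)$ be the number of failures in the first $t$ pulls of arm $i$, let $\tau_i(r)$ be the number of pulls it needs to produce $r$ failures, and put $L_i=\tau_i(1)$. A strategy is any rule, possibly randomized, that chooses each arm from past observations.

An *envelope* is a continuous concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$, $\phi(t)\to\infty$ and $\phi(t)/t\to0$. Explicit formulas for envelopes refer to large $t$. For $y>0$ put

$$\xi_\phi(y)=\max_{t>0}\frac{\phi(t)-y}{t}.$$

The line $y+\xi_\phi(y)t$ lies above $\phi$ and touches it. For any positive nonincreasing function $\xi$ tending to 0, define

$$\kappa(\xi)=\inf\Big\{c>0:\int_1^\infty \exp\{-c\,y\,G(c\,\xi(y))\}\frac{dy}{y}<\infty\Big\}\in[0,\infty], \tag{2.2}$$

and set $c^*(\phi)=\kappa(\xi_\phi)$. Since $\xi_{c\phi}(y)=c\,\xi_\phi(y/c)$, we have $c^*(c\phi)=c^*(\phi)/c$. This scaling reduces our proofs to the cases $\kappa>1$ and $\kappa<1$.

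Write $h(y)=yG(\xi(y))$, and note that $h(y)/y$ is nonincreasing. If $\kappa(\xi)>1$, then $\int_1^\infty e^{-ch(y)}dy/y$ diverges for some $c>1$. If $\kappa(\xi)<1$, it converges for some $c<1$.

We begin with the lower bound. Call a strategy *orderly* if it never pulls an arm that has not yet failed while a lower-numbered arm has the same record of outcomes. Arms with equal records have the same posterior distribution, so exchanging their labels makes any strategy orderly without changing the law of $(S_n)$. Under an orderly strategy, among the arms that have not failed, the number of pulls is nonincreasing in the label.

Let $Z_n$ be the number of arms that have failed by time $n$, and fix an integer $C>1/EX_1$. Let $\mathcal E(K,\ell,z)$ be the event that $X_i\ge z$ for all $i\le K$, and also for all $i\le CK$ with $L_i\le\ell$. For $0<\varepsilon<1$ put

$$M_i=\sup_{t\ge0}\{(1-\varepsilon)X_it-Y_i(t)\},$$

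where $t$ runs over the integers. Given $X_i$, the process $\exp[\varepsilon\{(1-\varepsilon)X_it-Y_i(t)\}]$ is a supermartingale. Hence $P(M_i\ge y\mid X_i)\le e^{-\varepsilon y}$.

**LEMMA 1.** *Let the strategy be orderly. Almost surely, whenever $\mathcal E(K,\ell,z)$ occurs with $z>0$, either $\liminf S_n/n>0$ or there is a time $T\ge K$ such that*

$$Z_T\ge\min\big(\#\{i\le K:L_i\le\ell\},\ \#\{i\le CK:L_i=1\}\big),$$

$$S_T\ge Z_T+(1-\varepsilon)zT-\sum_{i\le CK}\{\ell z+\min(1,z/X_i)(1+M_i)\}.$$

PROOF. Let $T$ be the first time at which arm $CK$ has been pulled, or some arm $i>K$ has produced successes in its first $\ell$ pulls. If $T<\infty$, orderliness gives $T\ge K$ and the first inequality.

Up to time $T$, every arm used either has $X_i\ge z$ or has been pulled at most $\ell$ times. If $X_i\ge z$, then for every $t$,

$$(1-\varepsilon)zt\le (z/X_i)(Y_i(t)+M_i)\le (Y_i(t)-1)^++(z/X_i)(1+M_i).$$

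Summing over the arms gives the second inequality at every finite time $n\le T$. If $T=\infty$, this implies $\liminf S_n/n>0$. ∎

**LEMMA 2.** *If $\kappa(\xi)>1$, then for every $\ell$, almost surely $\mathcal E(K,\ell,\xi(K))$ occurs for infinitely many $K$.*

PROOF. Choose $\lambda>1$ with $\int_1^\infty e^{-\lambda^4h}dy/y=\infty$, and put $y_j=\lceil\lambda^j\rceil$. For large $j$ we have $h(y_j)\le\lambda^2h(y)$ on $[y_{j-1},y_j]$, so $\sum_j e^{-\lambda^2h(y_j)}=\infty$. Therefore $\#\{j:h(y_j)\le q\}\ge e^{\lambda q}$ for infinitely many integers $q$.

For such a large $q$, discard the indices $j<q$ from this set and retain every $q$-th of the others. We obtain integers $\lambda^q\le K_1<\cdots<K_\nu$ with

$$\nu\ge e^{\lambda q}/(2q),\qquad h(K_r)\le q,\qquad K_{r-1}\le2\lambda^{-q}K_r,$$

where $K_0=0$. Put $z_r=\xi(K_r)$. Let $\mathcal A_r$ be the event that the arms $CK_{r-1}<i\le CK_r$ meet the requirements of $\mathcal E(K_r,\ell,z_r)$. These events are independent, and uniformly in $r$ as $q\to\infty$,

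$$P(\mathcal A_r)\ge(1-G(z_r))^{K_r}(1-\ell z_rG(z_r))^{CK_r}\ge e^{-(1+o(1))q}.$$

Thus some $\mathcal A_r$ occurs with probability tending to 1.

The event that $r$ is the largest index for which $\mathcal A_r$ occurs is independent of the first $CK_{r-1}$ arms. Given this event, $\mathcal E(K_r,\ell,z_r)$ fails with probability at most $CK_{r-1}G(z_r)\le2Cq\lambda^{-q}$. So with probability tending to 1, $\mathcal E(K,\ell,\xi(K))$ occurs for some $K\ge\lambda^q$. ∎

**THEOREM 1.** *For every prior satisfying (2.1), every envelope $\phi$ and every strategy, $\limsup S_n/\phi(n)\ge c^*(\phi)$ almost surely.*

PROOF. Take the strategy to be orderly, and suppose $\kappa(\xi)>1$. Fix $\varepsilon$, and choose $\ell$ with $P(L_1>\ell)<\varepsilon$. The summands in Lemma 1 are monotone in $z$, and their mean tends to 0 with $z$. By the strong law their sum is $o(K)$ when $z=\xi(K)$. Hence, almost surely, either $\liminf S_n/n>0$ or there are arbitrarily large $K$ and $T\ge K$ with

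$$Z_T\ge(1-\varepsilon)K,\qquad S_T\ge Z_T+(1-\varepsilon)\xi(K)T-\varepsilon K. \tag{2.3}$$

For $\xi=\xi_\phi$ this gives $S_T\ge(1-2\varepsilon)\phi(T)$. So $c^*(\phi)>1$ implies $\limsup S_n/\phi(n)\ge1$, and scaling completes the proof. ∎

We now introduce the strategies. A *round* consists of pulling one arm until its next failure. It either *opens* the next unused arm or *recalls* a used one. Let $N_s$ be the time at which round $s$ ends, so that $S_n=s$ for $N_s\le n<N_{s+1}$. In the first $s$ rounds, let $K_s$ be the number of openings, $R_s=s-K_s$ the number of recalls, and $B_s$ the number of distinct arms recalled.

After round $s$, an arm $i$ that has had $r\ge1$ rounds is given the index

$$\max\Big\{L_i^{-2},\ \max_{0\le r'<r}\frac{r-r'-r^{2/3}-d_s}{\tau_i(r)-\tau_i(r')}\Big\},\qquad d_s=\sqrt{\frac{K_s}{B_s+1}}.$$

The *leader* is the arm with the smallest index, ties being broken by label. A *leader strategy* plays in rounds and gives every recall to the current leader. We use two kinds.

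- The *$(\phi,\delta)$-allowance strategy*, where $0<\delta<1$, opens an arm in round $s+1$ if $s<\phi(N_s)$ or $K_s\le\delta s$. Otherwise it recalls the leader.
- A *recalling $k$-failure strategy*, where $0<k<\infty$, is a leader strategy with $R_s/K_s\to k$ almost surely. For integer $k$, one can simply follow each opening by $k$ recalls.

Neither needs the prior. Screening an arm by its first run comes from Bonald and Proutière (2013), and playing the smallest confidence bound from Chan and Hu (2018). Exploring only while a budget is unspent is the principle of the conservative bandits of Wu *et al.* (2016). The case $k=1$ is analogous to the break-even rule of Karlin *et al.* (1988).

Put

$$D_i=\sup_{0\le r'<r}\{r-r'-r^{2/3}-X_i(\tau_i(r)-\tau_i(r'))\},$$

the supremum being over both $r'$ and $r$. For $d\ge0$, let $X_i^{(d)}=X_i$ if $L_i^{-2}\le X_i$ and $D_i\le d$, and let $X_i^{(d)}=1$ otherwise. These variables are independent and identically distributed. Write $m_K^{(d)}=\min_{i\le K}X_i^{(d)}$. Whenever $d_s\ge d$, the index of arm $i$ is at most $X_i^{(d)}$.

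Call a nondecreasing sequence $\bar N_s$ a *clock* if $\bar N_s=N_s$ whenever round $s+1$ is a recall.

**LEMMA 3.** (i) *For every $\lambda<1$ there is a $d$ such that $P(X_1^{(d)}\le x)\ge\lambda G(x)$ for all small $x$.*

(ii) *Fix $d\ge0$. Almost surely there is a nondecreasing sequence $\omega_s=o(s)$ such that, for every leader strategy and every clock,*

$$R_s-R_{s'}\le m^{(d)}_{K_{s'}}(\bar N_s-\bar N_{s'})+\omega_s \tag{2.4}$$

*whenever $s\ge s'$ and $K_{s'}$ is large enough.*

(iii) *For a beta prior, (2.4) holds with $m$ in place of $m^{(d)}$ and with $\omega_s=O(s^{14/15})$.*

PROOF. (i) Given $X_i$, the increments of $X_i\tau_i(r)$ are independent with mean 1, and each of their moments is bounded uniformly in $X_i$. By the Doob and Marcinkiewicz–Zygmund inequalities, for each $p\ge2$,

$$P\Big(\max_{r'<r}\{r-r'-X_i(\tau_i(r)-\tau_i(r'))\}>y\ \Big|\ X_i\Big)=O(r^{p/2}y^{-p}). \tag{2.5}$$

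Taking $y=d+r^{2/3}$ and summing over $r$ shows that $P(D_i>d\mid X_i)$ decays faster than every power of $d$, uniformly in $X_i$. Also $P(L_i^{-2}>X_i\mid X_i)\le\sqrt{X_i}$. This proves (i).

(ii) If $X_i\le1/2$, the first $r_0$ rounds of arm $i$ all have length at least $1/X_i$ with conditional probability at least $4^{-r_0}$. Take $r_0$ large and apply (2.5) to the later rounds. This shows that $P(X_i^{(0)}=X_i\mid X_i)$ is bounded below on $\{X_i\le1/2\}$. Thus $m_K^{(0)}\to0$.

Arm $i$ can be recalled only if $L_i^{-2}\le m_i^{(0)}$. Let $B(K)$ count the arms $i\le K$ with this property. The strong law gives $B(K)=o(K)$. Hence $d_s\ge d$ once $K_s$ is large, and from round $s'$ onward the leader's index is at most $z=m^{(d)}_{K_{s'}}$.

Suppose arm $i$ is recalled in some of the rounds $s'+1,\ldots,s$, and that these recalls are its own rounds $r'+1,\ldots,r+1$. If it was the $j$-th arm ever to be recalled, the term $d_\cdot$ in its index was at most $\sqrt{s/j}$ when the last of these rounds began. The bound on its index at that moment gives

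$$r+1-r'\le z(\tau_i(r)-\tau_i(r'))+1+r^{2/3}+\sqrt{s/j},$$

which is trivial if $r=r'$. The pulls counted on the right all lie between the starts of the first and the last recall among rounds $s'+1,\ldots,s$. Over all arms they number at most $\bar N_s-\bar N_{s'}$. Summing over at most $B(s)$ arms and using Hölder's inequality gives (2.4) with $\omega_s=4B(s)^{1/3}s^{2/3}$.

(iii) By the Borel–Cantelli lemma, $m_i^{(0)}\le i^{-1/(2b)}$ eventually. Since $P(L_i\ge i^{1/(4b)})=O(i^{-1/4})$, Kronecker's lemma gives $B(K)=o(K^{4/5})$. This bounds $\omega_s$ as stated. For large $K_s$ it also gives $d_s\ge K_s^{1/10}\ge\max_{i\le K_s}D_i$.

The event $\{X_i=m_i\le i^{-1/(2b)},\ L_i^{-2}>X_i\}$ has probability at most $i^{-1-1/(4b)}$, so it occurs finitely often. Hence the best open arm has index at most $m_{K_s}$ once $K_s$ is large, and the proof of (ii) applies with $z=m_{K_{s'}}$. ∎

The next lemma controls the whole history of the best arm, and not only its present value.

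**LEMMA 4.** *If $\kappa(\xi)<1$, there are $d$ and $\theta<1$ with the following property. For every $\eta\in(0,1/4)$ there is an $A$ such that, almost surely, for all large $K$ one can find an integer $J\in[K/A,\eta K]$ and numbers $J/\eta\le w_1\le\cdots\le w_\nu$, where $\nu=\lfloor K/J\rfloor$, with*

$$m^{(d)}_{jJ}\le\xi(w_j)\quad(1\le j\le\nu),\qquad \sum_{j=1}^\nu\frac{J}{w_j}\le\theta .$$

PROOF. Choose $\lambda<1$ with $\int_1^\infty e^{-\lambda^5h}dy/y<\infty$. Take $d$ from Lemma 3(i), and put $\theta=(1+\lambda)/2$. Represent $X_i^{(d)}$ as the quantile transform of a uniform variable $U_i$, with the $U_i$ independent, and put $V_i=\min(U_1,\ldots,U_i)$. For small $x$, the inequality $V_i\le\lambda G(x)$ implies $m_i^{(d)}\le x$.

For $A\ge2$ put $q_n=\lambda\inf\{h(y):2^n/A\le y\le A2^n\}$. Since $h\le h(y)/\lambda$ on $[y,y/\lambda]$,

$$\ln(1/\lambda)\sum_n e^{-\lambda^3q_n}\le\sum_n\int_{2^n/A}^{A2^n/\lambda}e^{-\lambda^5h(y)}\frac{dy}y<\infty. \tag{2.6}$$

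In particular $q_n\to\infty$. Also $q_n=o(2^n)$.

Fix a large $n$, and write $q=q_n$, $W_0=Aq2^{-n}$ and $W_i=\min(W_0,V_i)$. With $p=\lambda/(1-\lambda)$ we have $E(W_{i+1}^p\mid W_0,\ldots,W_i)=W_i^p(1-\lambda W_i)$. Therefore $W_i^p\exp(\lambda\sum_{l<i}W_l)$ is a supermartingale.

If $\sum_{i=1}^{2^n}W_i>\lambda q+2$, then $\sum_{l<i}W_l>\lambda q$ at the last $i\le2^n$ with $W_i\ge2^{-n}$. By the maximal inequality this has probability at most $(Aq)^pe^{-\lambda^2q}$, which is summable in $n$ by (2.6). So almost surely, for all large $n$,

$$\sum_{i=1}^{2^n}W_i\le\lambda q+2. \tag{2.7}$$

Choose $A$ with $\eta\ln(\eta A/2)>1$ and $\lambda+1/A<\theta$, and let $2^{n-1}<K\le2^n$. By (2.7) and comparison with the harmonic series, some integer $J\in[2^n/A,\eta2^{n-1}]$ has $JW_J\le\eta q$. Then $W_J<W_0$, so $W_i=V_i$ for $i\ge J$.

Put $w_j=\min(q/V_{jJ},A2^n)$. Then $w_j\ge J/\eta\ge2^n/A$, and $V_{jJ}\le q/w_j\le\lambda G(\xi(w_j))$. Finally $\sum_jJV_{jJ}\le\sum_{i=1}^KW_i$, so $\sum_jJ/w_j\le\lambda+2/q+1/A\le\theta$. ∎

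**THEOREM 2.** *Let the prior satisfy (2.1), and let $\phi$ be an envelope. If $c^*(\phi)<1$, the $(\phi,\delta)$-allowance strategy has $\limsup S_n/\phi(n)\le1/(1-\delta)$ almost surely. Consequently, for every envelope $\phi$:*

(i) *$c\phi$ can be kept if $c>c^*(\phi)$, and cannot be kept if $c<c^*(\phi)$;*

(ii) *for each $\varepsilon>0$, a single strategy keeps $(1+\varepsilon)\phi$ under every prior satisfying (2.1) for which some strategy keeps $\phi$.*

PROOF. The sequence $\bar N_s=\min(N_s,\phi^{-1}(s))$ is a clock, and $\phi(\bar N_s)\le s$. By induction, $K_s\ge\delta s-1$.

Apply Lemma 4 to $\xi=\xi_\phi$, with $\eta$ so small that $2\eta/\delta+(1+\eta)\theta<1-\eta$. Fix a large round $s^*$, and take $J$ and $w_j$ for $K=K_{s^*}$. Then $\omega_{s^*}=o(J)$.

Put $z_j=\xi(w_j)$, and let $t_j$ be the largest point at which the line $w_j+z_jt$ touches $\phi$. The $z_j$ are nonincreasing and the $t_j$ are nondecreasing. Let $s_j$ be the round that opens arm $jJ$ for $j\le\nu$, put $s_{\nu+1}=s^*$, and call $[s_j,s_{j+1}]$ stage $j$. Define

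$$\rho_j=\frac{2\eta}\delta+(1+\eta)\sum_{l<j}\frac J{w_l}<1-\eta .$$

We prove by induction on $j\le\nu$ that

$$\bar N_{s_j}\le t_j,\qquad s_j-z_j\bar N_{s_j}\le\rho_jw_j. \tag{2.8}$$

For $j=1$ this follows from $s_1\le2J/\delta\le\rho_1w_1<\phi(t_1)$.

Assume (2.8). At most $J$ arms are opened after round $s_j$ in stage $j$, so (2.4) gives, throughout that stage,

$$s-z_j\bar N_s\le\rho_jw_j+(1+\eta)J=\rho_{j+1}w_j\le w_j-1.$$

If $\bar N_s\le t_j$, then $\phi(\bar N_{s+1})\le s+1\le w_j+z_jt_j=\phi(t_j)$. Hence $\bar N_s\le t_j$ throughout stage $j$.

Now let $j<\nu$, $s=s_{j+1}$, $T=\bar N_s$ and $\rho=\rho_{j+1}$. By concavity, $(T/t_j)w_j\le\phi(T)-z_jT\le\rho w_j$, so $T\le\rho t_j$. It follows that

$$s-z_{j+1}T\le\rho w_j+(z_j-z_{j+1})\rho t_j=\rho\{\phi(t_j)-z_{j+1}t_j\}\le\rho w_{j+1}.$$

This completes the induction.

The slope of $\phi$ on $[0,t_j]$ is at least $z_j$. Applying (2.4) stage by stage, we get for $s_1\le s'\le s^*$

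$$R_{s^*}-R_{s'}\le\phi(\bar N_{s^*})-\phi(\bar N_{s'})+A\omega_{s^*}.$$

Let $s'$ be the last round in $[s_1,s^*]$ with $s'<\phi(N_{s'})$, or let $s'=s_1$ if there is none. In both cases $\phi(\bar N_{s'})\ge s'-s_1$. Every opening in rounds $s'+2,\ldots,s^*$ is caused by the condition $K_s\le\delta s$, so $K_{s^*}-K_{s'}\le\delta s^*+1$. Since $s_1\le2\eta s^*/\delta$, we obtain

$$\phi(N_{s^*})\ge(1-\delta-2\eta/\delta-o(1))s^*.$$

Letting $\eta\to0$ proves the first assertion.

Part (i) follows by scaling and Theorem 1. If $\phi$ can be kept, then $c^*(\phi)\le1$ by Theorem 1. So (ii) holds for the $((1+\delta)\phi,\delta)$-allowance strategy with $(1+\delta)/(1-\delta)<1+\varepsilon$. ∎

The allowance strategy must be told the curve. The recalling $k$-failure strategies need no such information, and their performance can also be found exactly. Put

$$\xi_{\phi,k}(y)=\frac{ky}{\phi^{-1}((k+1)y)},\qquad c_k(\phi)=\kappa(\xi_{\phi,k}).$$

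The function $\xi_{\phi,k}$ is nonincreasing and tends to 0, and again $c_k(c\phi)=c_k(\phi)/c$.

**THEOREM 3.** *For every prior satisfying (2.1) and every envelope $\phi$, a recalling $k$-failure strategy has $\limsup S_n/\phi(n)=c_k(\phi)$ almost surely.*

PROOF. Write $\xi=\xi_{\phi,k}$, and suppose first that $\kappa(\xi)>1$. The strategy is orderly, so either $\liminf S_n/n>0$ or (2.3) holds for arbitrarily large $K$. In the second case put $y=Z_T/(1-\varepsilon)\ge K$. Since $S_T\sim(k+1)Z_T$, (2.3) gives $(1-\varepsilon)\xi(y)T\le(k+\varepsilon)y$ for large $K$. Thus $T\le(1+O(\varepsilon))\phi^{-1}((k+1)y)$, and by concavity $\phi(T)\le(1+O(\varepsilon))S_T$. So the limit superior is at least 1.

Suppose next that $\kappa(\xi)<1$. Apply Lemma 4 to $\xi$, and form the stages as in the proof of Theorem 2. Each stage $j<\nu$ contains $(k+o(1))J$ recalls. By (2.4) with the clock $N_s$,

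$$N_{s^*}\ge(1-o(1))\sum_{j<\nu}\frac{kJ}{\xi(w_j)}=(1-o(1))\sum_{j<\nu}\frac J{w_j}\,\phi^{-1}((k+1)w_j).$$

The weights $J/w_j$ add up to less than 1, and $\phi^{-1}$ is convex and vanishes at 0. By Jensen's inequality the last sum is at least $\phi^{-1}((k+1)(\nu-1)J)$. Since $(\nu-1)J\ge(1-2\eta)K_{s^*}$, we get $\phi(N_{s^*})\ge(1-2\eta-o(1))s^*$. So the limit superior is at most 1, and scaling completes the proof. ∎

**THEOREM 4.** *Assume (2.1).*

(i) *For every envelope, $c_1(\phi)\le2c^*(\phi)$.*

(ii) *If the envelope $\phi$ is regularly varying with index $k/(k+1)$, then $c_k(\phi)=c^*(\phi)$.*

(iii) *If $G$ is regularly varying at 0 with index $b\in(0,\infty)$, as for a $beta(a,b)$ prior, then $c_b(\phi)=c^*(\phi)$ for every envelope. Moreover, one strategy has $\limsup S_n/\phi(n)=c^*(\phi)$ almost surely for each such prior and each envelope.*

PROOF. Theorems 1 and 3 give $c_k\ge c^*$.

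(i) Since $\phi(t)/t$ is nonincreasing, $\xi_\phi(y)\le y/\phi^{-1}(y)=\xi_{2\phi,1}(y)$. Hence $c_1(2\phi)\le c^*(\phi)$.

(ii) Let $y+\xi_\phi(y)t$ touch $\phi$ at $t$. By the monotone density theorem, $t\xi_\phi(y)/\phi(t)\to k/(k+1)$ as $y\to\infty$. So $\phi(t)\sim(k+1)y$ and $\xi_\phi(y)\sim ky/t\sim\xi_{\phi,k}(y)$. Asymptotically equal functions have the same $\kappa$.

(iii) Suppose $c^*(\phi)<1$, and put $h(y)=yG(\xi_\phi(y))$. Given $y$, let $x=\xi_{\phi,b}(y)$. A supporting line of $\phi$ at $\phi^{-1}((b+1)y)$ has slope $rx$ and intercept $(b+1-br)y$ for some $r\in(0,1+1/b]$. Put $y'=y\max(b+1-br,1/e)$, so that $\xi_\phi(y')\le rx$.

On this range of $r$ we have $(b+1-br)r^b\le1$ and $r^b\le e$, and $G(rx)/G(x)\to r^b$ uniformly. Therefore

$$h(y')\le(1+o(1))\,yG(x),\qquad y/e\le y'\le(b+1)y.$$

With $A=3(b+1)$ in (2.6), it follows that $yG(\xi_{\phi,b}(y))\ge q_n$ on $[2^n,2^{n+1}]$ for large $n$. Thus $c_b(\phi)\le1$, and scaling gives $c_b\le c^*$.

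For the last assertion put $\hat b_K=\ln K/\ln(1+\max_{i\le K}L_i)$. By Karamata's theorem $P(L_1>t)$ is regularly varying with index $-b$, so the Borel–Cantelli lemma gives $\hat b_K\to b$ almost surely. After the first round, open an arm exactly when $R_s\ge\hat b_{K_s}K_s$. Then $R_s/K_s\to b$, and Theorem 3 applies. ∎

These theorems do not say whether a curve with $c^*(\phi)=1$ can be kept. For a $beta(a,b)$ prior we can decide this under a monotonicity condition. Define

$$\psi_H(t)=(b+1)\Big(\frac{Ht^b}{\alpha b^b}\Big)^{1/(b+1)} .$$

For constant $H$, the tangents of $\psi_H$ are the lines $w+xt$ with $\alpha x^bw=H$, and the point of contact satisfies $xt=bw$. Write the envelope as $\phi(t)=\psi_{H(t)}(t)$, and consider the series

$$\sum_n\frac{H(n)}{n}e^{-H(n)} . \tag{2.9}$$

From now on $V_K=G(m_K)$, which is the minimum of $K$ independent uniform variables. We use the following result of Robbins and Siegmund (1972). If $c_K>0$ is ultimately nondecreasing and $c_K/K$ is ultimately nonincreasing, then $P(KV_K\ge c_K\text{ infinitely often})$ is 0 or 1 according as $\sum c_Ke^{-c_K}/K$ converges or diverges.

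**THEOREM 5.** *Let the prior be $beta(a,b)$, and let $\phi$ be an envelope for which $H$ is ultimately nondecreasing. If (2.9) diverges, then under every strategy, almost surely $S_n>\phi(n)$ for infinitely many $n$.*

PROOF. Take the strategy to be orderly. Put $\lambda=2+1/b$, $H^*(t)=\min(H(t),2\ln_2t)$ and

$$c_K=2+\int_\lambda^{\lambda+1}H^*(K^v)\,dv.$$

This is ultimately nondecreasing, and its derivative with respect to $\ln K$ tends to 0. Also $2\le c_K\le2+H(K^{\lambda+1})$, so $\sum c_Ke^{-c_K}/K=\infty$ by integral comparison. Apply the quoted result to $c_K$ and to $2\ln_2K$. Almost surely, infinitely many $K$ satisfy $c_K\le KV_K<2\ln_2K$, and hence

$$2+H(K^\lambda)\le KV_K<2\ln_2K. \tag{2.10}$$

For these $K$ we use Lemma 1 with $z=m_K$, $\varepsilon=1/\ln K$ and $\ell=\lceil K^{1/(4b)}\rceil$. If $\mathcal E(K,\ell,z)$ fails, some arm $i\in(K,CK]$ has $G(X_i)\le2C(\ln_2i)/i$ and $L_i\le\lceil i^{1/(4b)}\rceil$. The probabilities of these events are summable in $i$. So $\mathcal E(K,\ell,z)$ holds for all large $K$ satisfying (2.10).

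Put $p=\min(1,b)/2$, so that $EL_1^p\le EX_1^{-p}<\infty$. By the strong law,

$$\#\{i\le K:L_i>\ell\}=O(K\ell^{-p}),\qquad \sum_{i\le CK}\min(1,z/X_i)=O(Kz^p).$$

By the Borel–Cantelli lemma, $\max_{i\le CK}M_i\le3\ln^2K$ eventually. Also $\ell z=O(K^{-1/(2b)})$. Unless $\liminf S_n/n>0$, Lemma 1 therefore gives a time $T\ge K$ with

$$S_T\ge(1-2/\ln K)(K+m_KT).$$

The right side is $w+xT$, where $\alpha x^bw=KV_K(1+O(1/\ln K))\ge1+H(K^\lambda)$. If $T\le K^\lambda$, it follows that $S_T\ge\psi_{1+H(K^\lambda)}(T)>\phi(T)$. If $T>K^\lambda$, then (2.10) gives $\phi(T)/T\le\phi(K^\lambda)/K^\lambda=o(K^{-1/b})=o(m_K)$, and again $S_T>\phi(T)$. ∎

**THEOREM 6.** *Let the prior be $beta(a,b)$, and let $\phi$ be an envelope for which $H$ is ultimately nondecreasing. If (2.9) converges, then some leader strategy keeps $\phi$.*

PROOF. *The strategy.* Convergence forces $H\to\infty$. Put $\tilde H(t)=\min(H(t),2\ln_2t)-1$ for large $t$, and extend it continuously to smaller $t$ by a positive constant. The series (2.9) also converges for $\tilde H$. Let $\psi(t)=\psi_{\tilde H(t)}(t)$. For some $c>0$ and all large $t$,

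$$\phi(t)\ge(1+c/\ln_2t)\,\psi(t). \tag{2.11}$$

The *ordinary rule* opens an arm in round $s+1$ if $s=0$ or $s<\psi(N_s)$, and otherwise recalls the leader. Call round $s$ a *violation* if $s>\phi(N_s)$.

Put $\Lambda=3(b+1)$, and let $J_1,J_2,\ldots$ be integers with $J_{l+1}>\Lambda J_l$, to be chosen below. A *restart at $J$* begins after round $J$ and opens arms in succession until $J$ arms are open. The strategy restarts at $J_1$. It restarts at a later $J_l$ if there has been a violation in some round $s\ge\Lambda J'$, where the latest restart was at $J'$. At all other times it follows the ordinary rule.

Infinitely many violations would cause infinitely many restarts. It is thus enough to show that, almost surely, a restart at a sufficiently large $J=J_l$ is followed by no violation from round $\Lambda J$ onward.

*An auxiliary chain.* For $0\le v\le(b+1)H$ define

$$f_H(v)=v\Big\{1-\frac b{b+1}\Big(\frac v{(b+1)H}\Big)^{1/b}\Big\}.$$

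This function increases from 0 to $H$, and its inverse $v_H$ satisfies $u\le v_H(u)\le(b+1)u$. If $p=\alpha x^b$ and $p\psi_H(t)\le(b+1)H$, direct substitution gives

$$p\{\psi_H(t)-xt\}=f_H(p\psi_H(t)). \tag{2.12}$$

Fix a large $J$. Let $\nu_0=J$, and let $\nu_1<\nu_2<\cdots$ be the labels $i>J$ with $X_i<m_{i-1}$. Put $p_j=V_{\nu_j}$ and $x_j=(p_j/\alpha)^{1/b}$. Given the past, $\nu_{j+1}-\nu_j$ is geometric with parameter $p_j$, and $p_{j+1}/p_j$ is uniform and independent of it. On an enlarged probability space,

$$\nu_{j+1}-\nu_j=\Big\lceil\frac{\zeta_j}{-\ln(1-p_j)}\Big\rceil\le1+\frac{\zeta_j}{p_j},$$

where $\zeta_j$ is standard exponential and independent of the past and of $p_{j+1}/p_j$.

Let $H_j$ be $\tilde H(\nu_j)$ rounded down to a multiple of $\Delta=\ln(2b+2)$, and put $\gamma=\min(1/40,1/(4b))$. Define

$$u_0=2Jp_0,\qquad u_j'=u_j+\nu_j^{-\gamma}+\zeta_j,\qquad u_{j+1}=f_{H_j}\Big(\frac{p_{j+1}}{p_j}\,v_{H_j}(u_j')\Big).$$

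The chain *dies* at the first $j$ with $u_j'\ge H_j$. It does not depend on the strategy. We claim that the probability of death tends to 0 as $J\to\infty$.

Let $g_H=2(b+1)He^{-H}$. Define $W_H$ by $W_H(0)=0$ and

$$W_H'(y)=g_H\,\frac{e^y}{v_H(y)}\,\mathbf 1\{1<y<H\}.$$

For $H\ge\max(2,\Delta)$, the bounds on $v_H$ show that:

- $W_H(H)\ge1$, $W_H'\le2(b+1)$, and $W_H$ is bounded uniformly in $H$;
- $W_{H'}\le W_H$ on $[0,H]$ whenever $H'\ge H+\Delta$.

Write $H=H_j$. Given the past and $u_j'=y<H$, the variable $v_H(u_{j+1})$ is uniform on $[0,v_H(y)]$. So the conditional mean of $W_H(u_{j+1})$ is

$$W_H(y)-g_H\frac{(e^y-e)^+}{v_H(y)}\le W_H(y)-W_H'(y)+e\,g_H .$$

The same upper bound holds for $y\ge H$ if we assign the value $W_H(H)$ at death. Integration by parts gives $E\{W_H(u+\zeta_j)-W_H'(u+\zeta_j)\}=W_H(u)$.

Hence the process $W_{H_j}(u_j)$, frozen at death, has conditional mean increment at most $2(b+1)\nu_j^{-\gamma}+e\,g_{H_j}$. Each label $i>J$ is one of the $\nu_j$ with probability $1/i$. So, with $r(i)=i^{-\gamma}+\tilde H(i)e^{-\tilde H(i)}$,

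$$P(\text{death})\le EW_{H_0}(u_0)+O\Big(r(J)+\sum_{i>J}\frac{r(i)}i\Big).$$

The first term tends to 0, because $u_0=2JV_J$ is tight and $W_H(u)\to0$ for fixed $u$. The second tends to 0 by the convergence of (2.9) for $\tilde H$. This proves the claim.

Choose the $J_l$ so that the death probabilities are summable. Almost surely, the chain started at $J=J_l$ then survives forever for all large $l$.

*Comparison with the strategy.* Suppose there is a restart at such a large $J$, and that $s^*$ is the first violation from round $\Lambda J$ onward. The restart ends in a round $\sigma_0\in[J,2J]$, and the ordinary rule is used from then until $s^*$. For $j\ge1$ let $\sigma_j$ be the round that opens arm $\nu_j$, or $\infty$ if there is none. Stage $j$ is $[\sigma_j,\min(\sigma_{j+1},s^*)]$.

Use the clock $\bar N_s=\min(N_s,\psi^{-1}(s))$, and abbreviate $\psi_{H_j}$ to $\psi_j$. In stage $j$ we have $\bar N_s\ge s\ge\nu_j$, so

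$$\psi_j(\bar N_s)\le\psi(\bar N_s)\le s.$$

The tangent of $\psi_j$ with slope $x_j$ touches it at $t_j=bH_j/(p_jx_j)$, and $p_j\psi_j(t_j)=(b+1)H_j$. We show by induction that in every nonempty stage,

$$p_j(\sigma_j-x_j\bar N_{\sigma_j})\le u_j,\qquad p_js\le(b+1)H_j\quad\text{for all }s\text{ in stage }j. \tag{2.13}$$

Both inequalities hold at $\sigma_0$, since $p_0\sigma_0\le u_0<H_0$.

Suppose the first holds for stage $j$, and the second holds at a round $s$ of that stage. Then $\bar N_s\le t_j$ and $x_j\bar N_s\le bs/(b+1)$. Also $x_j=O((\ln_2s/s)^{1/b})$ and $m_{\nu_j}=x_j(1+O(x_j))$. So Lemma 3(iii) gives

$$R_s-R_{s'}\le x_j(\bar N_s-\bar N_{s'})+s^{1-2\gamma}\qquad(\sigma_j\le s'\le s). \tag{2.14}$$

For large $J$ we have $3p_js^{1-2\gamma}\le3(b+1)H_j\nu_j^{-2\gamma}\le\nu_j^{-\gamma}$. Taking $s'=\sigma_j$ and counting the openings, we find

$$p_j(s+1-x_j\bar N_s)\le u_j+\zeta_j+3p_js^{1-2\gamma}\le u_j'<H_j. \tag{2.15}$$

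Thus $p_j(s+1)\le H_j+p_jx_jt_j=(b+1)H_j$. The second inequality of (2.13) therefore persists through the stage. It passes to the start of the next stage, because $p_{j+1}<p_j$ and $H_{j+1}\ge H_j$.

At $s=\sigma_{j+1}$ put $T=\bar N_s\le t_j$, and define $T^*\le t_j$ by $p_j\psi_j(T^*)=v_{H_j}(u_j')$. By (2.15) and (2.12),

$$\psi_j(T)-x_jT\le s-x_jT\le u_j'/p_j=\psi_j(T^*)-x_jT^*.$$

Since $\psi_j(t)-x_jt$ is strictly increasing on $[0,t_j]$, we have $T\le T^*$. Hence $s-x_{j+1}T\le\psi_j(T^*)-x_{j+1}T^*$, and by (2.12) the right side equals $u_{j+1}/p_{j+1}$. This proves (2.13).

There is a round $s'\in[\sigma_0,s^*]$ with $s'<\psi(N_{s'})$. Otherwise no arm would be opened in rounds $\sigma_0+1,\ldots,s^*$, and (2.14) would give $s^*-2J\le bs^*/(b+1)+o(s^*)$, contrary to $s^*\ge\Lambda J$. Take the last such $s'$. Then $\psi(\bar N_{s'})=s'$, and at most one arm is opened in rounds $s'+1,\ldots,s^*$. So $[s',s^*]$ is covered by at most two stages.

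On $[\nu_j,t_j]$ the slope of $\psi_j$ is at least $x_j$. The increments of $\psi$ dominate those of $\psi_j$ there, because $\tilde H$ is nondecreasing and at least $H_j$. Thus (2.14) gives

$$s^*-s'-1\le\psi(\bar N_{s^*})-s'+2(s^*)^{1-2\gamma}.$$

Since $\bar N_{s^*}=O((s^*)^{1+1/b})$, (2.11) now yields $\phi(N_{s^*})\ge\phi(\bar N_{s^*})\ge s^*$. This contradicts the choice of $s^*$. ∎

## 3. Numerical values and examples

For a $beta(a,b)$ prior take $\phi(n)=(n^b\ln_2n)^{1/(b+1)}$. Then

$$c\,y\,G(c\,\xi_{\phi,k}(y))\sim\frac{c^{b+1}\alpha k^b}{(k+1)^{b+1}}\ln_2y,\qquad\text{so}\qquad c_k(\phi)=\frac{k+1}{(\alpha k^b)^{1/(b+1)}}.$$

The unique minimizer is $k=b$, and by Theorem 4 the minimum is optimal among all strategies. Table 1 evaluates this formula for the eight priors examined by Lin and Shiau (2000).

Table 1. Almost sure values of $\limsup S_n/(n^b\ln_2n)^{1/(b+1)}$ for recalling $k$-failure strategies.

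| Prior | $\alpha$ | Optimum $c^*$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| $beta(1/2,1/2)$ | $2/\pi$ | 2.554 | 2.703 | 3.218 | 3.748 |
| $beta(1,1)$ | 1 | 2.000 | 2.000 | 2.121 | 2.309 |
| $beta(2,1)$ | 2 | 1.414 | 1.414 | 1.500 | 1.633 |
| $beta(1,2)$ | 1 | 1.890 | 2.000 | 1.890 | 1.923 |
| $beta(2,2)$ | 3 | 1.310 | 1.387 | 1.310 | 1.333 |
| $beta(1,3)$ | 1 | 1.755 | 2.000 | 1.784 | 1.755 |
| $beta(2,3)$ | 4 | 1.241 | 1.414 | 1.261 | 1.241 |
| $beta(3,3)$ | 10 | 0.987 | 1.125 | 1.003 | 0.987 |

The breakdown of the $k$-failure strategy for $b>1$ thus disappears when the $k$ failures are given to the leader. Every $k$ then has the optimal order, and $k=b$ has the optimal constant.

Theorems 5 and 6 resolve the boundary more finely. For $H(n)=\ln_2n+2\ln_3n+c\ln_4n$, the terms of (2.9) are asymptotic to $1/\{n\ln n\,\ln_2n\,(\ln_3n)^c\}$. So for every beta prior, $\psi_{H(n)}(n)$ can be kept exactly when $c>1$. The case $a=b=1$ is the example in Section 1.

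The test (2.2) also applies to priors with no power tail.

- If $G(x)=1/\ln(e/x)$, then $c^*=1$ for $\phi(n)=\ln n\,\ln_3n$, because $\ln(1/\xi_\phi(y))\sim y/\ln_2y$.
- If $G(x)=e^{1-1/x}$, then $c^*=1$ for $\phi(n)=n/\ln n$, because $\xi_\phi(y)\sim1/\ln y$.

For such priors we have not decided whether the critical curve $c^*\phi$ can itself be kept.
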